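# STOCHASTIC NEWTON WITH SCORE SECANTS: EXACT TUNING THRESHOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A stochastic Newton method can learn curvature from differences of scores at two nearby points, even when the scores are discontinuous. With stepsize of order $t^{-\alpha}$, the existing analysis of this method gives the sandwich limit for the averaged iterate when the secant variance is $O(t^s)$ with $s<1-\alpha$. We determine how much of this restriction is needed. When the two points share an observation and the sample loss is convex, none of it is: every vanishing radius and every batch size give the sandwich limit, even if the learned curvature is inconsistent. For quantile regression with independent endpoints, bounded design, a fixed batch and radius $t^{-\kappa}$, the limit holds if and only if $\kappa<1-\alpha/2$. From that value on, the estimator remains root-$n$ consistent but has larger covariance. If only the mean and variance of the curvature observations are controlled, the exact exponent is $s=(3-\alpha)/2$. The positive results are functional limits and assume no rate for the iterates.

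## 1 INTRODUCTION

Online inference needs an estimator that is cheap to update and has a known limiting law. Averaged stochastic approximation supplies one. If the mean score has derivative $A$ at its root and the sample score has covariance $Q$ there, the average is asymptotically normal with covariance $\Gamma=A^{-1}QA^{-1}$ (Ruppert, 1988; Polyak & Juditsky, 1992). A Newton version multiplies each score by the inverse of a learned matrix, and one must then ask how much that matrix may fluctuate before the limit changes.

Anonymous (2026) studies this question for a clipped running average of score secants, with radius $\delta_t\asymp t^{-\kappa}$, batch size $R_t\asymp t^r$ and stepsize $\eta_t\asymp t^{-\alpha}$. Theorems 3.2, 3.3 and 3.5 of that paper obtain the covariance $\Gamma$ by checking the stabilization condition of An & Huo (2026a), under which the matrix increments are $O(t^{-\beta})$ with $\beta>(1+\alpha)/2$. This gives the sufficient regions in Table 1.

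We analyze the same algorithm, with direct primary scores, and find the exact regions. There are three contributions.

1. **A sharp transfer theorem.** For curvature observations with bounded conditional mean and second moment $O(t^s)$, the limit holds when $s<(3-\alpha)/2$ and can fail at equality.
2. **No tuning restriction for shared endpoints.** For convex sample losses, every radius and batch schedule is allowed. For quantile regression we also remove the assumed iterate rate and, under a global density bound, the assumed confinement of the trajectory. Self-normalized intervals remain valid where the plug-in sandwich is inconsistent.
3. **An exact threshold for independent endpoints.** In every bounded, nondegenerate quantile model with a fixed batch, the limit is lost exactly at $\kappa=1-\alpha/2$. The matrix increments have order $t^{-\beta}$ with $\beta=1-\kappa$, so the threshold for this algorithm is $\beta>\alpha/2$.

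Table 1: Conditions for the limit $N(0,\Gamma)$. The first row uses a score moment of order $2/\alpha$ when $s>1$. The last row uses the additional conditions of Theorem 3.8.

| Curvature observations | Anonymous (2026) | This paper |
|---|---|---|
| Bounded mean, second moment $O(t^s)$ | $s<1-\alpha$ | $s<(3-\alpha)/2$, sharp |
| Quantile secants, shared endpoints | $\kappa-r<1-\alpha$ | all $\kappa>0$, $r\ge0$ |
| Quantile secants, independent endpoints, $r=0$ | $\kappa<(1-\alpha)/2$ | if and only if $\kappa<1-\alpha/2$ |

### 1.1 Related work

**Averaging with a learned preconditioner.** Leluc & Portier (2023) and Boyer & Godichon-Baggioni (2023) study convergent preconditioners. Godichon-Baggioni & Werge (2025) obtain the averaged limit if the preconditioner converges at a polynomial rate faster than $t^{-(1-\alpha)/2}$, or if it converges and a weighted sum of its increment norms is small. For an average of observations with variance of order $t^s$, their rate condition corresponds to $s<\alpha$. An & Huo (2026a) dispense with convergence, and An & Huo (2026b) add momentum. We use their summation by parts, but we separate the increments into a martingale and a clipping term before taking norms. Remark 3.2 of An & Huo (2026a) asks whether the structure of an actual recursion can lower their threshold. Theorem 3.8 gives a recursion for which it falls by exactly $1/2$.

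**Random matrices in the update.** Fresh randomness in each Newton solve is known to enter the limiting covariance of sketched methods (Wang et al., 2026). Here the matrix has memory, and its transition law depends on the iterate. We use the Poisson equation method for Markovian stochastic approximation (Benveniste et al., 1990), applied to a projected random walk whose mixing time can diverge. Our bound on clipping is a discrete form of the interior-ball argument for reflected diffusions (Tanaka, 1979). Changing the metric to obtain contraction is also a familiar device (Eberle, 2016), and we construct a metric suited to eigenvalue clipping.

**Online quantile inference.** Lee et al. (2022; 2025) develop random scaling for averaged SGD and for quantile regression. Anonymous (2026) carries it over to score secants under an additional maximal condition, which we prove here. The algorithm, the secant variance bounds and the consistency argument for $s<1$ are due to that paper.

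**Organization.** Section 2 defines the method, Section 3 states the results and Section 4 lists what remains open. Section A contains the proofs.

**Notation.** Norms are Euclidean for vectors and Frobenius for matrices, unless marked otherwise. We write $\mathbb E_{t}$ for expectation given $\mathcal F_t$, $\operatorname{Lip}$ for the Lipschitz constant and $\operatorname{sym}M=(M+M^{\mathsf T})/2$. Positive constants $c,C$ may vary from line to line. The dimension $d$ is fixed.

## 2 METHODOLOGY

Let $Z_1,Z_2,\dots$ be iid and adapted to $(\mathcal F_t)$, with $Z_t$ independent of $\mathcal F_{t-1}$. The score $G(\theta;Z)$ has mean $g(\theta)$, and $g(\theta_\star)=0$. For $0<\ell<u$, let $\mathcal S$ be the set of symmetric matrices with spectrum in $[\ell,u]$. The Frobenius projection $\Pi$ onto $\mathcal S$ clips eigenvalues. With $B_0\in\mathcal S$, $\eta_t=\eta_0t^{-\alpha}$, $1/2<\alpha<1$ and $G_t=G(\theta_{t-1};Z_t)$, the recursion is
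$$
\theta_t=\theta_{t-1}-\eta_tB_{t-1}^{-1}G_t,\qquad B_t=\Pi\{(1-t^{-1})B_{t-1}+t^{-1}\widehat H_t\}. \tag{1}
$$

The score secant method takes
$$
\widehat H_t=\frac1{R_t}\sum_{j=1}^{R_t}\operatorname{sym}\left[\frac{\Psi(\theta_{t-1}+\delta_tV_t;W_{tj}^+)-\Psi(\theta_{t-1}-\delta_tV_t;W_{tj}^-)}{2\delta_t}V_t^{\mathsf T}\right], \tag{2}
$$
where $\mathbb E\Psi(\theta;W)=g(\theta)$. The directions $V_t$ are iid and bounded, with $\mathbb EV_tV_t^{\mathsf T}=I$. The pairs $(W_{tj}^+,W_{tj}^-)$ are iid, and these pairs, $V_t$, $Z_t$ and $\mathcal F_{t-1}$ are mutually independent. Endpoints are *shared* if $W_{tj}^+=W_{tj}^-$ and *independent* if they are independent copies of $W$. The polynomial schedules are
$$
\delta_t=\delta_0t^{-\kappa},\qquad R_t=\lceil R_0t^r\rceil,\qquad \kappa>0,\quad r\ge0. \tag{3}
$$

The estimator is $\bar\theta_n=n^{-1}\sum_{t\le n}\theta_{t-1}$. Its plug-in covariance is $\widehat\Sigma_n=B_n^{-1}\widehat Q_nB_n^{-1}$, where $\widehat Q_n=n^{-1}\sum_{t\le n}G_tG_t^{\mathsf T}$.

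## 3 THEORETICAL RESULTS

Write $e_t=\theta_t-\theta_\star$, $a_t=\eta_t^{-1}$, $\zeta_t=G_t-g(\theta_{t-1})$, $\zeta_t^\star=G(\theta_\star;Z_t)$ and $Q=\mathbb E\zeta_t^\star\zeta_t^{\star\mathsf T}$. Our positive results establish the uniform expansion
$$
\max_{m\le n}\Big\|\sum_{t=1}^m(e_{t-1}+A^{-1}\zeta_t^\star)\Big\|=o_p(\sqrt n). \tag{4}
$$
By Donsker's theorem, (4) gives a Brownian limit for the partial sums of $e_t$, and in particular $\sqrt n(\bar\theta_n-\theta_\star)\Rightarrow N(0,\Gamma)$. If $v^{\mathsf T}\Gamma v>0$, continuous mapping gives the pivot of Lee et al. (2022):
$$
\frac{\sqrt n\,v^{\mathsf T}(\bar\theta_n-\theta_\star)}{[n^{-2}\sum_{t\le n}t^2\{v^{\mathsf T}(\bar\theta_t-\bar\theta_n)\}^2]^{1/2}}\Longrightarrow\frac{\mathbb W(1)}{[\int_0^1\{\mathbb W(y)-y\mathbb W(1)\}^2dy]^{1/2}}, \tag{5}
$$
where $\mathbb W$ is standard Brownian motion.

**Assumption 3.1.** *There is a closed ball $\mathcal U$ centered at $\theta_\star$ for which the following hold.*

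*(A1) On $\mathcal U$, $g=\nabla\mathcal R$ is continuously differentiable, $\mathcal R(\theta_\star)=0$ and $A=Dg(\theta_\star)\succ0$. Moreover $g(\theta_\star+e)=Ae+\rho(e)$ with $\|\rho(e)\|\le C\|e\|^{1+\nu}$, where $0<\nu\le1$ and $\alpha(1+\nu)>1$.*

*(A2) On $\mathcal U$, $\|G(\theta;Z)\|\le\bar G(Z)$ with $\mathbb E\bar G^2<\infty$, and $G(\theta;Z)\to G(\theta_\star;Z)$ in $L^2$ as $\theta\to\theta_\star$.*

*(A3) $\theta_t\to\theta_\star$ almost surely.*

For smooth convex risks, (A3) is automatic by a standard descent argument, as in Godichon-Baggioni & Werge (2025). We record the version we use.

**Proposition 3.2.** *Assume (A1). Let $\mathcal V\supset\mathcal U$ be a convex set containing $\theta_t$ from a deterministic time on, for example $\mathbb R^d$. Suppose that on $\mathcal V$ the risk $\mathcal R$ is convex with Lipschitz gradient $g$, and $\mathbb E\|G(\theta;Z)\|^2\le C\{1+\mathcal R(\theta)\}$. Then (A3) holds for every adapted sequence $B_t\in\mathcal S$.*

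**Theorem 3.3 (Transfer theorem).** *Let Assumption 3.1 hold, and let the matrices $\widehat H_t$ in (1) be adapted and symmetric. Then (4) holds if either of the following conditions is met on $\{\theta_{t-1}\in\mathcal U\}$ for all large $t$.*

*(i) $\mathbb E_{t-1}\|\widehat H_t\|\le C$.*

*(ii) $\widehat H_t$ is independent of $Z_t$ given $\mathcal F_{t-1}$, and*
$$
\|\mathbb E_{t-1}\widehat H_t\|\le C,\qquad\mathbb E_{t-1}\|\widehat H_t\|^2\le Ct^s, \tag{6}
$$
*where either $s\le1$, or $s<(3-\alpha)/2$ and $\mathbb E\bar G^{2/\alpha}<\infty$.*

Neither convergence of $B_t$ nor $A\in\mathcal S$ is required. The exponent in (ii) comes from clipping. For $s>1$, the projection removes a total of at most order $n^{s-1}$ by time $n$. Each unit removed is multiplied by $a_te_t$, which has order $n^{\alpha/2}$, and the product must be $o(\sqrt n)$. This bound is attained.

**Proposition 3.4 (Sharpness).** *For each $\alpha$ there is a scalar model satisfying Assumption 3.1 with bounded $\bar G$, together with curvature observations conditionally independent of $Z_t$, such that $\mathbb E_{t-1}\widehat H_t=A$ and (6) holds with $s=(3-\alpha)/2$. In this model $\sqrt n(\bar\theta_n-\theta_\star)$ is tight, and all its weak limit points have strictly positive mean.*

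**Shared endpoints.** Secants can do better than the worst case allowed by (6). With a shared observation their variance may diverge, but convexity keeps their first moment bounded.

**Theorem 3.5.** *Let Assumption 3.1 hold, and suppose $\Psi(\cdot;W)$ is almost surely a subgradient of a convex function. With shared endpoints, (4) holds for all deterministic sequences $\delta_t\to0$ and $R_t\ge1$. This remains true if $Z_t$ has the law of $W$ and is reused as one of the auxiliary observations.*

For quantile regression, $Z=(X,Y)$ and $G=\Psi=X\{\mathbf 1(Y\le X^{\mathsf T}\theta)-\tau\}$ with $0<\tau<1$. The model may be misspecified. Let $f$ be the conditional density of $Y$ given $X$.

**Assumption 3.6.** *The design satisfies $\mathbb E\|X\|^2<\infty$, and the following hold.*

*(Q1) $f(X^{\mathsf T}\theta\mid X)\le\bar f(X)$ for $\theta\in\mathcal V$, and $\mathbb E\{\bar f(X)(\|X\|^2+\|X\|^3)\}<\infty$. Here $\mathcal V$ is either $\mathbb R^d$ or an open convex neighborhood of $\theta_\star$ containing $\theta_t$ from a deterministic time on.*

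*(Q2) Near $\theta_\star$, $|f(X^{\mathsf T}\theta\mid X)-f(X^{\mathsf T}\theta'\mid X)|\le L_f(X)|X^{\mathsf T}(\theta-\theta')|^\nu$, where $\mathbb E\{L_f(X)\|X\|^{2+\nu}\}<\infty$, $0<\nu\le1$ and $\alpha(1+\nu)>1$.*

*(Q3) $A=\mathbb E\{f(X^{\mathsf T}\theta_\star\mid X)XX^{\mathsf T}\}\succ0$.*

These conditions are implied by those of Theorem 3.5 in Anonymous (2026).

**Theorem 3.7.** *Let Assumption 3.6 and (3) hold.*

*(a) With shared endpoints, (4) and (5) hold for all $\kappa>0$ and $r\ge0$.*

*(b) With shared endpoints, suppose also that $A\in\mathcal S\setminus\{\ell I\}$ and $\mathbb E\{\bar f(X)\|X\|\}<\infty$. Then $\widehat\Sigma_n\xrightarrow{p}\Gamma$ if and only if $\kappa-r<1$.*

*(c) With independent endpoints, (4) and (5) hold if $2\kappa-r\le1$. They hold for $2\kappa-r<(3-\alpha)/2$ if $\mathbb E\|X\|^{2/\alpha}<\infty$.*

**Independent endpoints.** The next theorem locates the point at which the sandwich limit is lost.

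**Theorem 3.8 (Exact threshold).** *Let Assumption 3.6 hold with $\mathcal V=\mathbb R^d$ and with $X$ and $\bar f(X)$ bounded. Suppose $\mathbb P(Y\le X^{\mathsf T}\theta_\star\mid X)$ is bounded away from $0$ and $1$, as it is under correct specification. Use independent endpoints, a deterministic $\theta_0$, a fixed batch size $R$ and $\delta_t=\delta_0t^{-\kappa}$.*

*(a) If $\kappa<1-\alpha/2$, then (4) and (5) hold.*

*(b) If $\kappa\ge1-\alpha/2$, then $\sqrt n(\bar\theta_n-\theta_\star)$ is tight. Each weak limit point has mean zero and a covariance $\Gamma'$ with $\Gamma'\succeq\Gamma$ and $\Gamma'\ne\Gamma$.*

*Hence $\sqrt n(\bar\theta_n-\theta_\star)\Rightarrow N(0,\Gamma)$ if and only if $\kappa<1-\alpha/2$.*

The threshold compares two time scales. For $1/2<\kappa<1$, the matrix $B_t$ behaves like a random walk that crosses $\mathcal S$ in about $t^{2-2\kappa}$ steps. The iterate forgets its past in about $t^\alpha$ steps. The preconditioner cancels from the average precisely when it is the slower of the two. The difficult step is to exclude the bias seen in Proposition 3.4, since the law of the walk depends on the iterate.

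For $\alpha=3/4$ and a fixed batch, the earlier restrictions were $\kappa<1/4$ with shared endpoints and $\kappa<1/8$ with independent endpoints. The first disappears, and the second becomes the necessary and sufficient condition $\kappa<5/8$.

## 4 CONCLUDING REMARKS

Consistency of the learned curvature and efficiency of the averaged estimator have different thresholds. With shared endpoints, only the first restricts the radius. With independent endpoints, efficiency is lost when the matrix changes as fast as the iterate relaxes.

Theorem 3.8 covers fixed batches and bounded designs. Outside that setting we prove only the sufficient region of Theorem 3.7(c) for independent endpoints. We have not identified the limiting law beyond the threshold or treated function-value primary updates. All results are asymptotic, and we report no experiments.

## REFERENCES

S. An and X. Huo. When does dynamic preconditioning preserve the Polyak–Ruppert CLT? A stabilization threshold. arXiv:2604.23498, 2026a.

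S. An and X. Huo. A Polyak–Ruppert central limit theorem for SA-Adam with momentum and non-convergent adaptive preconditioning. arXiv:2606.17364, 2026b.

Anonymous. Stochastic Newton without Hessians: Estimation and inference. Submitted to ICLR 2027, 2026.

A. Benveniste, M. Métivier, and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

R. Bhatia. *Matrix Analysis*. Springer, 1997.

C. Boyer and A. Godichon-Baggioni. On the asymptotic rate of convergence of stochastic Newton algorithms and their weighted averaged versions. *Computational Optimization and Applications*, 84:921–972, 2023.

A. Eberle. Reflection couplings and contraction rates for diffusions. *Probability Theory and Related Fields*, 166:851–886, 2016.

S. Gadat and F. Panloup. Optimal non-asymptotic analysis of the Ruppert–Polyak averaging stochastic algorithm. *Stochastic Processes and their Applications*, 156:312–348, 2023.

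A. Godichon-Baggioni and N. Werge. On adaptive stochastic optimization for streaming data: A Newton's method with $\mathcal O(dN)$ operations. *Journal of Machine Learning Research*, 26(59):1–49, 2025.

S. Lee, Y. Liao, M. H. Seo, and Y. Shin. Fast and robust online inference with stochastic gradient descent via random scaling. *Proceedings of AAAI*, 36:7381–7389, 2022.

S. Lee, Y. Liao, M. H. Seo, and Y. Shin. Fast inference for quantile regression with tens of millions of observations. *Journal of Econometrics*, 249:105673, 2025.

R. Leluc and F. Portier. Asymptotic analysis of conditioned stochastic gradient descent. *Transactions on Machine Learning Research*, 2023.

B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 30:838–855, 1992.

H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, pp. 233–257. Academic Press, 1971.

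D. Ruppert. Efficient estimations from a slowly convergent Robbins–Monro process. Technical Report 781, Cornell University, 1988.

H. Tanaka. Stochastic differential equations with reflecting boundary condition in convex regions. *Hiroshima Mathematical Journal*, 9:163–177, 1979.

H. Wang, X. Du, and S. Na. Inference of online Newton methods with Nesterov's accelerated sketching. arXiv:2604.23436, 2026.

A. Zhai. A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. *Probability Theory and Related Fields*, 170:821–845, 2018.

## A PROOFS

### A.1 Stability of the iterates

*Proof of Proposition 3.2.* Smoothness gives, for large $t$,
$$
\mathbb E_{t-1}\mathcal R(\theta_t)\le(1+C\eta_t^2)\mathcal R(\theta_{t-1})-u^{-1}\eta_t\|g(\theta_{t-1})\|^2+C\eta_t^2 .
$$
Since $\sum\eta_t^2<\infty$, the almost supermartingale theorem of Robbins & Siegmund (1971) shows that $\mathcal R(\theta_t)$ converges and $\sum\eta_t\|g(\theta_{t-1})\|^2<\infty$ almost surely. Convexity and (A1) give, on $\mathcal V$,
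$$
\|g(\theta_\star+e)\|\ge c\min(\|e\|,1),\qquad\mathcal R(\theta_\star+e)\ge c\min(\|e\|^2,\|e\|). \tag{7}
$$
As $\sum\eta_t=\infty$, a subsequence of $e_t$ tends to zero. Hence $\mathcal R(\theta_t)\to0$, and $e_t\to0$ by (7). □

**Lemma A.1.** *Let $x_t\ge0$ be adapted, with all moments finite. Suppose that, for large $t$, $x_t\le(1-c\eta_t)x_{t-1}+y_t$, where*
$$
\mathbb E_{t-1}y_t\le C\eta_t(1+x_{t-1})^{1/2},\qquad\mathbb E_{t-1}|y_t|^j\le C_j\{\eta_t(1+x_{t-1})^{j/2}+\eta_t^2x_{t-1}^j\}\quad(j\ge2).
$$
*Then $\sup_t\mathbb Ex_t^p<\infty$ for every $p\ge1$.*

*Proof.* For integer $p$ and large $t$, the binomial formula and Young's inequality give
$$
\mathbb E_{t-1}x_t^p\le(1-c\eta_t+C\eta_t^2)x_{t-1}^p+C\eta_t(1+x_{t-1})^{p-1/2}\le(1-c\eta_t/2)x_{t-1}^p+C\eta_t .
$$
Take expectations and iterate. □

We next localize. Shrink $\mathcal U$ so that (A1) holds, with $\|g\|^2\asymp\mathcal R\asymp\|e\|^2$, on the ball of twice its radius. A smooth cutoff between $\mathcal R$ and $e^{\mathsf T}Ae/2$ gives a function that equals $\mathcal R$ on $\mathcal U$, has a Lipschitz gradient, and is comparable to $\|e\|^2$ everywhere. Let $\mathcal R_t$ be its value at $\theta_t$, and put $\bar G_t=\bar G(Z_t)$. On $\{\theta_{t-1}\in\mathcal U\}$,
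$$
\mathcal R_t\le(1-c\eta_t)\mathcal R_{t-1}+\eta_t\psi_t+C\eta_t^2\bar G_t^2,\qquad\psi_t=-g(\theta_{t-1})^{\mathsf T}B_{t-1}^{-1}\zeta_t. \tag{8}
$$

For large $t_0$, let $\mathcal E_t=\{\theta_k\in\mathcal U\text{ for }t_0\le k\le t\}$ and $\mathcal E=\bigcap_t\mathcal E_t$. By (A3), $\mathbb P(\mathcal E)\to1$ as $t_0\to\infty$. It therefore suffices to prove limits on $\mathcal E$ and to start sums after $t_0$. Constants may depend on $t_0$.

**Lemma A.2.** *Under Assumption 3.1:*

*(a) $\mathbb E(\|e_t\|^2\mathbf 1_{\mathcal E_{t-1}})\le C\eta_t$;*

*(b) $a_t\|e_t\|=o(\sqrt t)$ almost surely;*

*(c) if $\mathbb E\bar G^{2/\alpha}<\infty$, then $\|e_t\|=O(t^{\epsilon-\alpha/2})$ almost surely for every $\epsilon>0$.*

*Proof.* We use $a_t/a_{t-1}=1+o(\eta_t)$ throughout.

(a) By (8), $x_t=a_t\mathbb E(\mathcal R_t\mathbf 1_{\mathcal E_{t-1}})$ satisfies $x_t\le(1-c\eta_t)x_{t-1}+C\eta_t$, so it is bounded.

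(b) On $\mathcal E$, the variable $x_t=a_t^2\mathcal R_t$ satisfies $x_t\le(1-c\eta_t)x_{t-1}+y_t$ with $y_t=a_t\psi_t\mathbf 1_{\mathcal E_{t-1}}+C\bar G_t^2$. The first summand is a martingale difference with variance $O(a_t)$, and $\sum a_t/t^2<\infty$. The martingale and iid strong laws give $\sum_{t\le n}(y_t-\bar y)=o(n)$ almost surely, for a constant $\bar y$.

The weights $\prod_{j=t+1}^n(1-c\eta_j)$ increase in $t$, are at most one, and sum to $O(a_n)$. Summation by parts gives $x_n\le x_{t_0}+O(a_n)+o(n)=o(n)$.

(c) By Borel–Cantelli, $\bar G_t\le t^{\alpha/2}$ eventually. Let $\mathcal E_t'$ be $\mathcal E_t$ intersected with this event at all times in $(t_0,t]$. Put
$$
x_t=a_t\mathcal R_t\mathbf 1_{\mathcal E_t'},\qquad y_t=(\psi_t+C\eta_t\bar G_t^2)\mathbf 1\{\bar G_t\le t^{\alpha/2}\}\mathbf 1_{\mathcal E'_{t-1}}.
$$
Then $x_t\le(1-c\eta_t)x_{t-1}+y_t$. On $\mathcal E'_{t-1}$ we have $\|g(\theta_{t-1})\|^2\le C\eta_tx_{t-1}$, and truncation changes the mean of $\zeta_t$ by $O(\sqrt{\eta_t})$. Hence
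$$
\mathbb E_{t-1}y_t\le C\eta_t(1+x_{t-1})^{1/2},\qquad\mathbb E_{t-1}y_t^2\le C\eta_t(1+x_{t-1}),\qquad|y_t|\le C(1+x_{t-1})^{1/2}.
$$
Lemma A.1 and Borel–Cantelli give $x_t=O(t^{2\epsilon})$. Finally let $t_0\to\infty$. □

### A.2 The transfer theorem and its sharpness

Put $b=(u-\ell)/2$ and $B_c=(u+\ell)I/2$. The set $\mathcal S$ contains the Frobenius ball of radius $b$ about $B_c$. For symmetric $M$ and $L=M-\Pi M$, we have $\langle L,\Pi M-B'\rangle\ge0$ for every $B'\in\mathcal S$. Taking $B'=B_c+bL/\|L\|$ gives
$$
b\|L\|\le\langle L,\Pi M-B_c\rangle. \tag{9}
$$
Let $L_t=(1-t^{-1})B_{t-1}+t^{-1}\widehat H_t-B_t$ be the part removed at time $t$.

**Lemma A.3 (Total clipping).** *If (6) holds on $\{\theta_{t-1}\in\mathcal U\}$, then*
$$
\sum_{n<t\le2n}\mathbb E(\|L_t\|\mathbf 1_{\mathcal E_{t-1}})\le Cn^{(s-1)_+}.
$$
*If (6) holds everywhere, the indicator can be dropped.*

*Proof.* By (9), $2b\|L_t\|\le\|B_t+L_t-B_c\|^2-\|B_t-B_c\|^2$. By (6), the first square has conditional mean at most $\|B_{t-1}-B_c\|^2+C(t^{-1}+t^{s-2})$. Multiply by $\mathbf 1_{\mathcal E_{t-1}}$, take expectations and sum. The squares are bounded and telescope because $\mathcal E_t\subset\mathcal E_{t-1}$. □

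*Proof of Theorem 3.3.* Write $\Delta B_t=B_t-B_{t-1}$. Since $G_t=a_tB_{t-1}(e_{t-1}-e_t)$, summation by parts gives
$$
\sum_{t\le m}G_t=a_1B_0e_0-a_{m+1}B_me_m+\sum_{t\le m}(a_{t+1}-a_t)B_te_t+\sum_{t\le m}a_t\Delta B_te_t. \tag{10}
$$
On the left, $G_t=Ae_{t-1}+\zeta_t^\star+\rho(e_{t-1})+(\zeta_t-\zeta_t^\star)$. Lemma A.2(a) and $\alpha(1+\nu)>1$ give $\sum_{t\le n}\|\rho(e_{t-1})\|=o_p(\sqrt n)$. The martingale differences $(\zeta_t-\zeta_t^\star)\mathbf 1_{\mathcal E_{t-1}}$ tend to zero in $L^2$, by (A2), (A3) and bounded convergence. Doob's inequality makes their maximal partial sum $o_p(\sqrt n)$.

By Lemma A.2(b), the first three terms on the right of (10) are $o(\sqrt n)$ uniformly in $m\le n$. Only the last sum remains. We use the following implication for nonnegative variables $\lambda_t$:
$$
\sup_n\sum_{n<t\le2n}\mathbb E\lambda_t<\infty\quad\Longrightarrow\quad\sum_{t\le n}a_t\|e_t\|\lambda_t=o_p(\sqrt n). \tag{11}
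$$
It holds because $\sum_{t\le n}\sqrt t\,\lambda_t=O_p(\sqrt n)$ and $a_t\|e_t\|=o(\sqrt t)$.

In case (i), nonexpansiveness of $\Pi$ gives $\|\Delta B_t\|\le t^{-1}\|\widehat H_t-B_{t-1}\|$. Apply (11) with $\lambda_t=\|\Delta B_t\|\mathbf 1_{\mathcal E_{t-1}}$.

In case (ii), on $\mathcal E_{t-1}$,
$$
\Delta B_t=N_t-L_t+O(t^{-1}),\qquad N_t=t^{-1}(\widehat H_t-\mathbb E_{t-1}\widehat H_t).
$$
The $O(t^{-1})$ term is covered by (11). By conditional independence, $a_tN_te_t\mathbf 1_{\mathcal E_{t-1}}$ is a martingale difference with second moment $O(t^{\alpha+s-2})$. This tends to zero because $s<(3-\alpha)/2<2-\alpha$, so Doob's inequality applies.

If $s\le1$, Lemma A.3 and (11) cover $L_t$. Otherwise Lemmas A.2(c) and A.3 give
$$
\sum_{t\le n}a_t\|e_t\|\|L_t\|=O_p(n^{\alpha/2+s-1+\epsilon}),
$$
which is $o_p(\sqrt n)$ for small $\epsilon$. □

*Proof of Proposition 3.4.* Take $G(\theta;Z)=\theta-Z$ with $Z$ a fair sign, $\theta_0=0$ and $\mathcal S=[1/2,3/2]$. Put $v_t=B_t-1$, $p_t=t^{-(1+\alpha)/2}$ and
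$$
\pi_t=\tfrac12p_t\left[\mathbf 1\{v_{t-1}e_{t-1}\le0\}+1/\log(t+2)\right].
$$
Given the past and independently of $Z_t$, let $\widehat H_t=1\pm2t$ with probability $\pi_t/2$ each, and let $\widehat H_t=1$ otherwise. The required moment conditions hold, and Proposition 3.2 gives (A3). A jump sets $v_t=\pm1/2$, and otherwise $v_t=(1-t^{-1})v_{t-1}$. Thus
$$
\mathbb E_{t-1}\Delta B_t=-\pi_tv_{t-1}+O(t^{-1}),\qquad\mathbb E_{t-1}|\Delta B_t|\le Cp_t. \tag{12}
$$

Lemma A.1 with $x_t=a_te_t^2$ gives $\mathbb Ee_t^4\le C\eta_t^2$. Also $\mathbb Ee_t^2\ge(1-4\eta_t)\mathbb Ee_{t-1}^2+4\eta_t^2/9$, so $\mathbb Ee_t^2\ge c\eta_t$. Hölder's inequality gives $\mathbb E|e_t|\ge c\sqrt{\eta_t}$. With probability tending to one there is a jump in $[t/2,t]$, and then $|v_t|\ge1/4$. Hence $\mathbb E|v_te_t|\ge c\sqrt{\eta_t}$ for large $t$.

Identity (10) remains true with $B_t$ replaced by $v_tB_t$ and $G_t$ by $v_{t-1}G_t$. Take expectations and use (12) and $a_tp_t\sqrt{\eta_t}\asymp t^{-1/2}$. This gives $\sum_{t\le n}\mathbb E(v_{t-1}e_{t-1})=O(\sqrt n)=o(n\sqrt{\eta_n})$. The negative parts therefore satisfy
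$$
\sum_{t\le n}\mathbb E(v_{t-1}e_{t-1})_-\ge cn\sqrt{\eta_n}.
$$

In (10) itself, the centered part of $a_t\Delta B_te_t$ has variance $O(a_tp_t)=o(1)$. By (12),
$$
\sum_{t\le n}e_{t-1}=\sum_{t\le n}Z_t+\frac12\sum_{t\le n}a_tp_t(v_{t-1}e_{t-1})_-+o_{L^2}(\sqrt n).
$$
The second sum on the right is $O(\sqrt n)$ in $L^2$. Since $a_tp_t$ decreases, its mean is at least $ca_np_nn\sqrt{\eta_n}\asymp\sqrt n$. So $\sqrt n\,\bar\theta_n$ is bounded in $L^2$ and its mean has a positive lower limit. Uniform integrability passes this to every weak limit point. □

### A.3 Shared endpoints and quantile regression

*Proof of Theorem 3.5.* Fix $W$. Let $\mathcal D(z,y)\ge0$ be the Bregman divergence of the convex function, formed with the subgradient $\Psi(y)$. The usual three-point identity gives
$$
\begin{aligned}
\{\Psi(x)-\Psi(y)\}^{\mathsf T}(z-x)&=\mathcal D(z,y)-\mathcal D(z,x)-\mathcal D(x,y)\\
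&\le\mathcal D(z,y)+\mathcal D(y,z)=\{\Psi(z)-\Psi(y)\}^{\mathsf T}(z-y).
\end{aligned}
$$
The last expression is nonnegative. Near $\theta_\star$ its expectation is at most $C\|z-y\|^2$, since $g$ is Lipschitz there. Let $z-x$ range over the $2d$ signed coordinate vectors of length $\|x-y\|$. This yields
$$
\mathbb E\|\Psi(x;W)-\Psi(y;W)\|\le C\|x-y\|.
$$
Each summand of (2) therefore has bounded conditional first moment on $\{\theta_{t-1}\in\mathcal U\}$ for large $t$. Theorem 3.3(i) applies, and it needs no independence between $\widehat H_t$ and $Z_t$. □

*Proof of Theorem 3.7.* Let $\mathcal R$ be the expected difference between the check losses at $\theta$ and $\theta_\star$. It is convex, and (Q1) makes its gradient $g$ Lipschitz on $\mathcal V$. By (Q2), $Dg(\theta)=\mathbb E\{f(X^{\mathsf T}\theta\mid X)XX^{\mathsf T}\}$ is $\nu$-Hölder near $\theta_\star$. Also $\|G\|\le\|X\|$, and on $\mathcal V$
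$$
\mathbb E\|G(\theta;Z)-G(\theta';Z)\|^2\le\mathbb E\{\bar f(X)\|X\|^3\}\|\theta-\theta'\|.
$$
With Proposition 3.2, this verifies Assumption 3.1. Moreover $Q\succeq\min(\tau,1-\tau)^2\mathbb EXX^{\mathsf T}\succ0$. Part (a) now follows from Theorem 3.5.

On $\{\theta_{t-1}\in\mathcal U\}$,
$$
\mathbb E_{t-1}\widehat H_t=\frac12\int_{-1}^1\mathbb E_{t-1}\operatorname{sym}\{Dg(\theta_{t-1}+y\delta_tV_t)V_tV_t^{\mathsf T}\}\,dy,
$$
which is bounded and tends to $A$. Conditioning on $V_t$ gives $\mathbb E_{t-1}\|\widehat H_t\|^2\le C\{1+(R_t\delta_t^q)^{-1}\}$, with $q=1$ for shared endpoints and $q=2$ for independent endpoints. Theorem 3.3(ii) proves (c).

For (b), $L^2$ continuity and the law of large numbers give $\widehat Q_n\xrightarrow pQ$. If $\kappa-r<1$, put $x_t=\mathbb E(\|B_t-A\|^2\mathbf 1_{\mathcal E_t})$. Nonexpansiveness and the two moment statements above give $x_t\le(1-t^{-1})x_{t-1}+o(t^{-1})$. Hence $x_t\to0$ and $\widehat\Sigma_n\xrightarrow p\Gamma$.

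If $\kappa-r\ge1$, the event $\{\theta_{t-1}\in\mathcal U,\ \widehat H_t\ne0\}$ has conditional probability at most $CR_t\delta_t\le C/t$. Together with (A3), this shows that, with probability bounded away from zero, $\widehat H_t=0$ for all $\lfloor\ell n/u\rfloor<t\le n$. On that event $B_n=\ell I$ and $\widehat\Sigma_n=\ell^{-2}\widehat Q_n$. Since $\det A>\ell^d$, we have $\ell^{-2}Q\ne\Gamma$. □

### A.4 The exact threshold for independent endpoints

Assume the conditions of Theorem 3.8. Theorem 3.7(c) covers $\kappa\le1/2$, so let $\kappa>1/2$. All statements concern sufficiently large $t$. A finite initial segment is bounded and can be ignored.

**A reference random walk.** Put
$$
h_t=(2t\delta_t)^{-1}\asymp t^{\kappa-1},\qquad\bar h_t=\min(h_t,1),\qquad\xi_t=2\delta_t\widehat H_t .
$$
Then $B_t=\Pi\{(1-t^{-1})B_{t-1}+h_t\xi_t\}$, and $\|\xi_t\|\le\bar\xi$ for a constant $\bar\xi$. Condition (6) holds everywhere with $s=2\kappa$.

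Let $\mu$ be the law obtained by evaluating every score in $\xi_t$ at $\theta_\star$. It is symmetric. For $\xi\sim\mu$ and a unit vector $v$,
$$
v^{\mathsf T}(\mathbb E\xi^2)v\ge\mathbb E(v^{\mathsf T}\xi v)^2=2v^{\mathsf T}Qv/R\ge c. \tag{13}
$$

Given the past, the direction and the regressors, the $2R$ indicators in $\xi_t$ are independent Bernoulli variables. Their success probabilities differ by $O(\|e_{t-1}\|+\delta_t)$ from those at $\theta_\star$, which are bounded away from $0$ and $1$. The conditional law of $\xi_t$ given $\mathcal F_{t-1}$ is therefore $(1+w_t)d\mu$, where
$$
|w_t|\le\omega_t:=C\min(1,\|e_{t-1}\|+\delta_t),\qquad\int w_t\,d\mu=0,\qquad\Big\|\int\xi\,w_t(\xi)\,d\mu\Big\|\le C\delta_t. \tag{14}
$$
The last integral is $\mathbb E_{t-1}\xi_t$, and its bound follows because $g$ is Lipschitz.

The reference walk is $B_t^\circ=\Pi(B^\circ_{t-1}+h_t\xi_t^\circ)$ with iid $\xi_t^\circ\sim\mu$. Write
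$$
T_t\phi(B)=\int\phi\{\Pi(B+h_t\xi)\}\,d\mu,\qquad T_{t,j}=T_{t+1}\cdots T_{t+j},\qquad T_{t,0}=\mathrm{id}.
$$

**Lemma A.4 (Moments).** *For every $p\ge1$, $\mathbb E\|e_t\|^p+\mathbb E\omega_t^p\le C_p\eta_t^{p/2}$.*

*Proof.* We exponentiate the risk, in the spirit of Gadat & Panloup (2023). By (A1), (7) and boundedness of $g$, we have $\|g\|^2\asymp1-e^{-\mathcal R}$ on $\mathbb R^d$. Steps are $O(\eta_t)$, so
$$
e^{\mathcal R(\theta_t)}=e^{\mathcal R(\theta_{t-1})}\{1-\eta_tg(\theta_{t-1})^{\mathsf T}B_{t-1}^{-1}G_t+O(\eta_t^2)\}.
$$
Thus $x_t=a_t(e^{\mathcal R(\theta_t)}-1)$ satisfies $x_t\le(1-c\eta_t)x_{t-1}+y_t$, where $y_t=e^{\mathcal R(\theta_{t-1})}\psi_t+C\eta_t$. Here $\mathbb E_{t-1}y_t=C\eta_t$ and $|y_t|\le C(\sqrt{\eta_tx_{t-1}}+\eta_tx_{t-1}+\eta_t)$. Lemma A.1 applies, and $\|e_t\|^2\le C\eta_tx_t$ by (7). Finally, $\delta_t=o(\sqrt{\eta_t})$. □

**Lemma A.5 (Contraction).** *For every Lipschitz function $\phi$ on $\mathcal S$,*
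$$
\operatorname{Lip}(T_{t,j}\phi)\le C\exp\Big(-c\sum_{i=t+1}^{t+j}\bar h_i^2\Big)\operatorname{Lip}\phi.
$$

*Proof.* Translate so that the clipping interval is $[-b,b]$. Let $k_t=b+h_t\bar\xi+1$. For symmetric $M,\Delta$ with $\|M\|_{\rm op}<k_t$, define
$$
\mathcal N_t(M,\Delta)=\operatorname{tr}\Big\{\Delta^2\Big(I-\frac{M^2}{3k_t^2}\Big)\Big\}=\sum_{i,j}\Big(1-\frac{x_i^2+x_j^2}{6k_t^2}\Big)\Delta_{ij}^2 .
$$
The sum is written in an eigenbasis of $M$, with eigenvalues $x_i$. All weights lie in $[2/3,1]$.

Suppose no $x_i$ equals $\pm b$. By the Daleckii–Krein formula (Bhatia, 1997, Section V.3), $D\Pi(M)$ multiplies $\Delta_{ij}$ by the divided difference of the clipping function at $(x_i,x_j)$. Put $\epsilon_{ij}=(|x_i|-b)_++(|x_j|-b)_+$. The divided difference is nonnegative and at most
$$
\frac{2b}{2b+\epsilon_{ij}}\le1-\frac{\epsilon_{ij}}{2k_t}.
$$
Replacing $M$ by $\Pi M$ raises the $(i,j)$ weight by at most $\epsilon_{ij}/(3k_t)$. Multiplying by the squared divided difference then lowers it by at least that amount. Hence
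$$
\mathcal N_t\{\Pi M,D\Pi(M)\Delta\}\le\mathcal N_t(M,\Delta)
$$
for almost every $M$. Since $\Pi$ is Lipschitz and $\mathcal N_t$ is continuous, it follows that at every $M$
$$
\mathcal N_t\{\Pi M,\Pi(M+\Delta)-\Pi M\}\le\{1+o(1)\}\mathcal N_t(M,\Delta)\qquad(\Delta\to0).
$$

For $B\in\mathcal S$, $\mathbb E\xi=0$ and (13) give
$$
\mathbb E\mathcal N_t(B+h_t\xi,\Delta)=\mathcal N_t(B,\Delta)-\frac{h_t^2\operatorname{tr}(\Delta^2\mathbb E\xi^2)}{3k_t^2}\le(1-c\bar h_t^2)\mathcal N_t(B,\Delta).
$$

Define
$$
[\phi]_t=\sup_{B\in\mathcal S}\ \limsup_{B'\to B}\frac{|\phi(B')-\phi(B)|}{\mathcal N_t(B,B'-B)^{1/2}}.
$$
As $\mathcal S$ is convex, $[\phi]_t\asymp\operatorname{Lip}\phi$ uniformly in $t$. Take $B'\to B$ along a sequence whose directions converge. The two preceding bounds, the reverse Fatou lemma and Jensen's inequality give $[T_t\phi]_t\le(1-c\bar h_t^2)^{1/2}[\phi]_t$.

Also $[\phi]_t\le(1+C|k_t^{-2}-k_{t+1}^{-2}|)[\phi]_{t+1}$. The product of these factors is bounded because $k_t^{-2}$ is monotone and bounded. Iteration proves the lemma. □

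**The Poisson equation.** Start the reference walk at $B_t^\circ=B$. Put $F_j(B)=I-\eta_jB^{-1}A$ and $\Phi_{t,j}=F_j(B^\circ_{j-1})\cdots F_{t+1}(B_t^\circ)$, with $\Phi_{t,t}=I$. Define
$$
K_t(B)=\sum_{j\ge t}\mathbb E\Phi_{t,j},\qquad J_t(B)=\eta_t(T_tK_t)(B)B^{-1}A-I .
$$
The matrix $K_t$ is the expected total future effect of the current error. The matrix $J_t$ measures the failure of the preconditioner to cancel. Conditioning on the first step gives
$$
K_{t-1}=I+(T_tK_t)F_t=T_tK_t-J_t, \tag{15}
$$
and iteration gives
$$
K_t=T_{t,m}K_{t+m}-\sum_{j=1}^mT_{t,j-1}J_{t+j}. \tag{16}
$$

**Lemma A.6.** *Let $\Lambda_t=\min(a_t,\bar h_t^{-2})$. Uniformly on $\mathcal S$,*
$$
\|K_t\|\le Ca_t,\qquad\|J_t\|+\operatorname{Lip}J_t\le C,\qquad\operatorname{Lip}K_t\le C\Lambda_t .
$$
*If $\kappa<1-\alpha/2$, then $\sup_{\mathcal S}\|J_t\|\to0$.*

*Proof.* Integral comparison gives
$$
\sum_{j\ge t}\exp\Big(-c\sum_{i=t+1}^ji^{-\gamma}\Big)\le Ct^\gamma\qquad(0\le\gamma<1). \tag{17}
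$$
Let $\sigma_j=\sum_{i=t+1}^j\eta_i$. Each $F_j(B)$ contracts the norm $\|A^{1/2}\cdot\|$ by a factor $1-c\eta_j$, so $\|\Phi_{t,j}\|\le Ce^{-c\sigma_j}$. For fixed increments, the walk is 1-Lipschitz in its starting point. Hence $\Phi_{t,j}$ has Lipschitz constant at most $C\sigma_je^{-c\sigma_j}$. By (17), the series converges and $\|K_t\|+\operatorname{Lip}K_t\le Ca_t$. The bounds on $J_t$ follow.

Apply Lemma A.5 entrywise to (16) and let $m\to\infty$. Since $\bar h_t^2\asymp t^{-\gamma}$ with $\gamma=(2-2\kappa)_+<1$, (17) gives $\operatorname{Lip}K_t\le C\bar h_t^{-2}$.

Now let $\kappa<1-\alpha/2$, so that $a_th_t^2$ decreases to zero. Nonexpansiveness gives $\mathbb E\|B_j^\circ-B\|^2\le C\sum_{i=t+1}^jh_i^2\le Ca_th_t^2\sigma_j$. Telescoping gives $\sum_{j\ge t}\eta_{j+1}(B_j^\circ)^{-1}A\Phi_{t,j}=I$. Using also $\eta_t-\eta_{j+1}\le C\sigma_{j+1}/t$, we obtain
$$
\|\eta_tB^{-1}AK_t(B)-I\|\le C\sum_{j\ge t}e^{-c\sigma_j}\,\mathbb E\|\eta_tB^{-1}-\eta_{j+1}(B_j^\circ)^{-1}\|\le C(a_t/t+\sqrt{a_t}\,h_t)\to0 .
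$$
Since $\eta_t\|T_tK_t-K_t\|\le Ch_t\to0$, this proves $J_t\to0$ uniformly. □

**Dependence of the walk on the iterate.** Let
$$
z_t=\min\{u-\lambda_{\max}(B_{t-1}),\ \lambda_{\min}(B_{t-1})-\ell\}.
$$
The Frobenius ball of radius $z_t$ about $B_{t-1}$ lies in $\mathcal S$.

**Lemma A.7 (Time near the boundary).** *If $1/2<\kappa<1$ and $x\ge h_n$, then $\sum_{n<t\le2n}\mathbb P(z_t\le x)\le Cnx$.*

*Proof.* We treat the upper boundary, the lower one being symmetric. Let $x'=x+\bar\xi h_n$. Choose a convex $C^1$ function $\varphi$ with $0\le\varphi'\le1$ and $\varphi''=1/(2x')$ on $[u-x',u+x']$. Put $\lambda_t=\lambda_{\max}(B_t)$, and let $v$ be a top unit eigenvector of $B_{t-1}$. Then
$$
\varphi(\lambda_t)\ge\varphi(\lambda_{t-1}+h_tv^{\mathsf T}\xi_tv)-\|L_t\|-C/t.
$$
Use convexity in general, and the exact quadratic expansion when $\lambda_{t-1}\ge u-x$. By (13) and (14),
$$
\mathbb E\varphi(\lambda_t)-\mathbb E\varphi(\lambda_{t-1})\ge\frac{ch_n^2}{x}\mathbb P(\lambda_{t-1}\ge u-x,\ \omega_t\le\tfrac12)-\mathbb E\|L_t\|-C/t .
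$$
Sum over $n<t\le2n$. The left side is bounded, Lemma A.3 gives $\sum\mathbb E\|L_t\|\le Cnh_n^2$, and $nh_n^2\to\infty$. So the displayed probabilities sum to at most $Cnx$. By Lemma A.4, $\sum_t\mathbb P(\omega_t>1/2)<\infty$, and this is absorbed because $nx\to\infty$. □

**Lemma A.8 (Negligible feedback).** *Let $\beta_t=\mathbb E_{t-1}K_t(B_t)-(T_tK_t)(B_{t-1})$. Then*
$$
\sum_{t\le n}\mathbb E\{\|\beta_t\|(\|e_t\|+\sqrt{\eta_t})\}=o(\sqrt n).
$$
*In particular, $\sum_{t\le n}\mathbb E\|\beta_t\|=o(n)$.*

*Proof.* Condition on $\mathcal F_{t-1}$ and write $B=B_{t-1}$. Define
$$
\mathcal I\phi=\int\phi\{\Pi(B+h_t\xi)\}w_t(\xi)\,d\mu .
$$
Then $\beta_t=\mathcal IK_t+O(a_t/t)$. If $\kappa\ge1$, then $\operatorname{Lip}K_t\le C$, and (14) gives $\|\mathcal IK_t\|\le C\omega_t$. By Lemma A.4 the required sum is $O(n^{1-\alpha}+n^{\alpha/2})$. Assume from now on that $\kappa<1$.

*Step 1: later steps of the walk smooth the perturbation.* Let $\phi$ be scalar and 1-Lipschitz. Suppose that $j=1$, or that $j\le\sqrt t$ and $h_t\sqrt j\log t\le z_t$. We claim that
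$$
|\mathcal IT_{t,j-1}\phi|\le C\{\omega_th_tj^{-1/2}\log t+t^{-1}\}. \tag{18}
$$
The quantity $\mathcal IT_{t,j-1}\phi$ is the expectation of $\phi$ after $j$ reference steps from $B$, multiplied by $w_t(\xi_t^\circ)$. If $j>1$, Hoeffding's inequality shows that the unprojected partial sums leave $\mathcal S$ with probability at most $Cje^{-c\log^2t}\le C/t$. At cost $O(1/t)$ we may therefore project only once, at the end. Replacing each $h_{t+i}$ by $h_t$ then costs at most
$$
C\omega_t\Big\{\sum_{i=0}^{j-1}(h_t-h_{t+i})^2\Big\}^{1/2}\le C\omega_th_tj^{3/2}/t\le C\omega_th_tj^{-1/2}.
$$

Set
$$
S=\sum_{i=0}^{j-1}\xi^\circ_{t+i},\qquad U=\omega_t^{-1}\sum_{i=0}^{j-1}w_t(\xi^\circ_{t+i}),\qquad\tilde\phi(M)=\frac{\phi\{\Pi(B+h_tM)\}-\phi(B)}{h_t}.
$$
The function $\tilde\phi$ is 1-Lipschitz and vanishes at zero. By exchangeability, the remaining expectation equals $\omega_th_tj^{-1}\mathbb E\{\tilde\phi(S)U\}$.

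We use Theorem 1.1 of Zhai (2018). It states that a sum of $j$ iid centered vectors in $\mathbb R^k$, each of norm at most $a$, is within quadratic Wasserstein distance $5\sqrt k\,a(1+\log j)$ of the centered Gaussian with the same covariance. It gives a Gaussian pair $(S',U')$, with the covariance of $(S,U)$, at $L^2$ distance at most $C\log t$ from $(S,U)$. By Cauchy–Schwarz,
$$
|\mathbb E\tilde\phi(S)U-\mathbb E\tilde\phi(S')U'|\le C\sqrt j\log t .
$$
Write $S'=MU'+S''$, with $M$ deterministic and $S''$ independent of $U'$. Then, by (14),
$$
|\mathbb E\tilde\phi(S')U'|=|\mathbb E\{\tilde\phi(S')-\tilde\phi(S'')\}U'|\le\|M\|\,\mathbb EU'^2=\|\mathbb ESU\|\le Cj\delta_t/\omega_t .
$$
Since $h_t\delta_t=1/(2t)$, this proves (18).

*Step 2: application to $K_t$.* Choose
$$
m=\max\left[1,\ \left\lfloor\min\{\sqrt t,\ \Lambda_t,\ z_t^2/(h_t\log t)^2\}\right\rfloor\right].
$$
Apply (18) entrywise to (16), with $m-1$ in place of $m$. By Lemma A.6 and $m\le\Lambda_t$,
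$$
\|\beta_t\|\le C\omega_th_t(\Lambda_tm^{-1/2}+\sqrt m)\log t+Ca_t/t\le C\omega_th_t\Lambda_tm^{-1/2}\log t+Ca_t/t .
$$
We have $m^{-1/2}\le C\{t^{-1/4}+\Lambda_t^{-1/2}+h_t\log t/\max(z_t,h_t)\}$. Also $h_t\Lambda_t\le\sqrt{a_t}$, $h_t^2\Lambda_t\le1$ and $z_t\le b$. Therefore
$$
\|\beta_t\|\le C\omega_t\left\{\frac{\sqrt{a_t}}{t^{1/4}}+\frac1{\max(z_t,h_t)}\right\}\log^2t+\frac{Ca_t}t .
$$

*Step 3: summation.* Lemma A.7, summed over dyadic values of $x$, gives $\sum_{n<t\le2n}\mathbb E\{1/\max(z_t,h_t)\}\le Cn\log n$. By Lemma A.4, the event $\omega_t(\|e_t\|+\sqrt{\eta_t})>t^\epsilon\eta_t$ contributes a summable amount for each $\epsilon>0$. The required sum over $n<t\le2n$ is thus
$$
O(n^{3/4-\alpha/2+2\epsilon}+n^{1-\alpha+2\epsilon}+n^{\alpha/2}).
$$
All three exponents are below $1/2$ for small $\epsilon$. Summing over dyadic blocks proves the first assertion. The second follows because $a_n=o(n)$. □

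*Proof of Theorem 3.8.* Write $\mathbf K_t=K_t(B_t)$, $\mathbf J_t=J_t(B_{t-1})$ and $D_t=\mathbf K_t-\mathbb E_{t-1}\mathbf K_t$. By (15) and Lemma A.6,
$$
\mathbf K_t-\mathbf K_{t-1}=\mathbf J_t+\beta_t+D_t,\qquad\|D_t\|\le C\Lambda_t\bar h_t\le C\sqrt{a_t}. \tag{19}
$$
Substituting $e_t=F_t(B_{t-1})e_{t-1}-\eta_tB_{t-1}^{-1}\{\zeta_t+\rho(e_{t-1})\}$ and using (15) gives the exact identity
$$
e_{t-1}=\mathbf K_{t-1}e_{t-1}-\mathbf K_te_t-(I+\mathbf J_t)A^{-1}\{\zeta_t+\rho(e_{t-1})\}+(D_t+\beta_t)e_t .
$$
Sum over $t$. The telescoping term is controlled by Lemma A.2(b), and the $\beta_t$ term by Lemma A.8. Since $\mathbf J_t$ is bounded and predictable, the terms involving $\rho$ and $\zeta_t-\zeta_t^\star$ are handled as after (10). Hence
$$
\max_{m\le n}\Big\|\sum_{t\le m}(e_{t-1}-\chi_t)\Big\|=o_p(\sqrt n),\qquad\chi_t=-(I+\mathbf J_t)A^{-1}\zeta_t^\star+D_te_t. \tag{20}
$$
Given the past, $D_t$ is centered and independent of $Z_t$. The two summands of $\chi_t$ are therefore conditionally centered and uncorrelated. By (19) and Lemma A.4, $\sup_t\mathbb E\|\chi_t\|^4<\infty$.

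*Part (a).* If $\kappa<1-\alpha/2$, then $J_t\to0$ uniformly and $\mathbb E\|D_te_t\|^2\le Ca_th_t^2\to0$. So $\chi_t+A^{-1}\zeta_t^\star\to0$ in $L^2$. Doob's inequality and (20) give (4).

*Part (b).* By Burkholder's inequality, $n^{-1/2}\sum_{t\le n}\chi_t$ is bounded in $L^4$. This gives tightness, and its means and covariances converge along any weakly convergent subsequence. By (19) and Lemma A.8, $\sum_{t\le n}\mathbb E\mathbf J_t=O(a_n)+o(n)=o(n)$. Therefore
$$
\frac1n\sum_{t\le n}\mathbb E\chi_t\chi_t^{\mathsf T}\succeq\Gamma+\frac1n\sum_{t\le n}\mathbb E(\mathbf J_t\Gamma\mathbf J_t^{\mathsf T})+o(1).
$$
Since $\Gamma\succ0$, it remains to prove that $\liminf_nn^{-1}\sum_{t\le n}\mathbb E\|\mathbf J_t\|^2>0$.

Suppose not. Then, along a sequence of $n$, $\sum_{t\le4n}\mathbb E(\|\mathbf J_t\|+\|\beta_t\|)=o(n)$. We show that this forces $B_t$ to move slowly. By (19),
$$
\mathbb E\|D_t\|^2\le\mathbb E\|\mathbf K_t\|^2-\mathbb E\|\mathbf K_{t-1}\|^2+Ca_t\mathbb E\|\mathbf J_t+\beta_t\|,
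$$
so $\sum_{t\le4n}\mathbb E\|D_t\|^2=o(na_n)$. For any integers $1\le k_n\le a_n$, (19) and martingale orthogonality then give
$$
\frac1n\sum_{n\le t<2n}\mathbb E\|\mathbf K_{t+k_n}-\mathbf K_t\|=o(k_n)+o(\sqrt{k_na_n})=o(a_n).
$$
The definition of $J_t$ and (15) give $B_t=\eta_{t+1}A\mathbf K_t+O(\|\mathbf J_{t+1}\|)$. Since $\eta_{t+k_n+1}/\eta_{t+1}\to1$ and $\mathcal S$ is bounded, we conclude that
$$
\frac1n\sum_{n\le t<2n}\mathbb E\|B_{t+k_n}-B_t\|^2\to0. \tag{21}
$$
We contradict (21) in two cases.

*Case $1-\alpha/2\le\kappa<1$.* By Lemma A.7, fix $x>0$ such that the average of $\mathbb P(z_{t+1}>x)$ over $n\le t<2n$ is at least $1/2$ for large $n$. Take $k_n=\lfloor\gamma h_n^{-2}\rfloor$, which is at most $a_n$ for small $\gamma>0$. Let
$$
S_j=\sum_{i=t+1}^{t+j}h_i(\xi_i-\mathbb E_{i-1}\xi_i).
$$
If $z_{t+1}>x$ and $\max_{j\le k_n}\|S_j\|\le x/2$, then for large $n$ no clipping occurs during these steps, and $B_{t+k_n}-B_t=S_{k_n}+O(k_n/n)$. By (13), (14) and Lemma A.4,
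$$
\mathbb E(\|S_{k_n}\|^2;\ z_{t+1}>x)\ge c\gamma\,\mathbb P(z_{t+1}>x)-o(1).
$$
The Burkholder and Doob inequalities give $\mathbb E\|S_{k_n}\|^4\le C\gamma^2$ and $\mathbb P(\max_{j\le k_n}\|S_j\|>x/2)\le C\gamma/x^2$. By Cauchy–Schwarz, the average in (21) is at least $c\gamma-C\gamma^{3/2}/x-o(1)$. For small $\gamma$ this is bounded away from zero.

*Case $\kappa\ge1$.* Take $k_n=1$. For $B\in\mathcal S$ and symmetric $M$, put $\Delta_\pm=\Pi(B\pm M)-B$. Apply (9) to $B+M$ and $B-M$, whose removed parts are $\pm M-\Delta_\pm$, and add. The terms $\pm\langle M,B-B_c\rangle$ cancel, which leaves
$$
\|\Delta_+\|+\|\Delta_-\|\ge\frac{2b\|M\|}{\|M\|+C}.
$$
Here $h_t\ge c$, the law $\mu$ is symmetric and not concentrated at zero, and $1+w_t\ge1/2$ with probability tending to one. Taking $M=h_t\xi$ gives $\mathbb E\|B_t-B_{t-1}\|\ge c$ for large $t$.

Both cases contradict (21), which proves (b). □
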